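\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}

\begin{document}
\title[Dividends and reinsurance under monotone ruin constraints]{Optimal dividend and reinsurance strategies under monotone constraints on the law of the ruin time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We maximize the expected discounted dividends of an insurance company over all dividend and proportional reinsurance strategies. The reserve is a diffusion, the retention is bounded away from zero, and the drift is a strongly concave function of the retention which is positive somewhere. The law of the ruin time must lie in a given feasible set that is closed and monotone for the stochastic order. This covers ruin probability bounds at any family of horizons, finite or infinite. Without a constraint qualification, we prove that an optimal strategy exists, that it is unique if the set is convex, and that it consists of a deterministic barrier and a feedback retention. The barrier never rises faster than an explicit speed which does not depend on the constraint. For bounds at $N$ finite dates it makes at most $N$ excursions above any level. Suppose also that the lowest retention maximizes the ratio of drift to variance. Then, for one distant date and a fixed risk level between the minimal ultimate ruin probability and one, the rescaled barrier converges to a line segment followed by an arc of an ellipse, and the speed limit is sharp. In the model of Liang and Yao, their raised constant barrier is beaten by a strategy that is at least as safe at every horizon.

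\medskip\noindent
{\bf MSC}(2020): Primary 91G05, 93E20; Secondary 35R35, 60H30.

\noindent
{\bf Keywords:} Regular-singular stochastic control; Ruin probability; Optimal retention; Dividend barrier; Travelling wave.
\end{abstract}
\maketitle

\section{Introduction}

We study an insurance company that adjusts its retention level and its dividends over time. The shareholders want large discounted dividends, and a supervisor limits the risk of ruin. The drift of the reserve depends nonlinearly on the retention, as in Guo, Liu and Zhou \cite{GLZ} (2004). They showed that without supervision the company should reflect its reserve at a constant barrier $b_0$ and use a feedback retention $u_0$.

Paulsen \cite{P} (2003) and He, Hou and Liang \cite{HHL} (2008) imposed solvency by raising the barrier. Liang and Yao \cite{LY} (2010) did so in the nonlinear model. Their Theorem 3.1 keeps the retention $u_0$ and selects the level $b^*$ from which ruin before time $T$ has a prescribed probability $\varepsilon$. The constraint therefore chooses one member of a one-parameter family of strategies.

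The closest work we know that optimizes over all strategies is Grandits \cite{G} (2015). For a Brownian reserve without reinsurance, a finite horizon and one ruin probability bound, he solves penalized problems and obtains a continuous time-dependent barrier. Hipp \cite{H} (2018) computes barrier sequences under an ultimate ruin constraint in Lundberg models. Hern\'andez, Junca and Moreno-Franco \cite{HJM} use duality for one constraint on the discounted lifetime. Moving barriers without a ruin probability constraint are studied by De Angelis and Ekstr\"om \cite{DE} (2017), Guan, Xu and Zhou \cite{GXZ}, and Xu, Xu and Zhang \cite{XXZ} (2026). For distributional constraints in optimal stopping, see Bayraktar and Miller \cite{BM} (2019).

These works do not treat several horizons together with reinsurance, and they leave open what an optimal barrier looks like in that setting. Under assumption (M) below, we solve the problem for every feasible, closed and monotone constraint on the law of the ruin time. The constraint may involve a continuum of horizons, may be nonconvex, and need not be strictly feasible. We prove bounds on the optimal strategy that hold for all such constraints at once, and we count the oscillations of the barrier when there are finitely many dates. When the lowest retention is the safest one, we also find the shape of the barrier for one distant date.

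Two arguments carry the paper. The first compares the marginal value of the reserve with a travelling wave, which gives a concavity estimate independent of the penalty for ruin. The second uses this estimate to show that nearly optimal strategies are close to each other, again uniformly in the penalty. No Lagrange multiplier is then needed.

Several ingredients are borrowed. Penalizing ruin follows \cite{G,H,HJM}, and the obstacle problem for the marginal value follows \cite{DE,GXZ}. Comparing steepness with a wave goes back to Kolmogorov, Petrovskii and Piskunov \cite{KPP}. Counting sign changes is Sturm's method; see Angenent \cite{An} and, for free boundaries, Du, Lou and Zhou \cite{DLZ}. That a free boundary oscillates no more than its data is a principle found in Acker and Lancaster \cite{AL}. The role of the ratio of drift to variance is known from Pestien and Sudderth \cite{PS}.

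Section 2 sets up the model. Section 3 states the results and their economic meaning. Section 4 estimates the risk of ruin, and Section 5 gives an example. Section 6 lists the properties of the penalized problem, from which Section 7 derives the theorems. The lemmas of Section 6 are proved in the appendix.

\section{Nonlinear mathematical model}

Fix a filtered probability space satisfying the usual conditions, with a Brownian motion $\mathcal W$. Fix $\sigma,c>0$, $l\in(0,1]$ and an initial reserve $x>0$. Throughout, the drift $m:[l,1]\to\R$ satisfies
\begin{equation}\tag{M}
m\text{ is Lipschitz},\quad m(u)+au^2\text{ is concave for some }a>0,\quad m_0:=\max m>0 .
\end{equation}
The setting of \cite{LY} is the special case
\begin{equation}\tag{LY}
m(u)=\mu u-au^2-\delta,\qquad \mu>2a>0,\qquad 0\le 2\delta/\mu<l<1 .
\end{equation}

A strategy $\pi=(U,L)$ consists of a progressively measurable retention $U$ with values in $[l,1]$ and an adapted, nondecreasing, right-continuous dividend process $L$ with $L_{0-}=0$. Its reserve and ruin time are
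\[
R_t=X_t-L_t,\qquad X_t=x+\int_0^t m(U_s)\,ds+\sigma\int_0^tU_s\,d\mathcal W_s,
\]
and $\tau=\tau^\pi=\inf\{t\ge0:R_t\le0\}$. No payment may exceed the reserve. We identify strategies that agree up to ruin. Let $\nu^\pi$ be the law of $\tau$ on $[0,\infty]$. Integration by parts gives the return
\begin{equation}\label{J}
J(\pi):=\E\int_{[0,\tau]}e^{-ct}dL_t=x+\E\int_0^\tau e^{-ct}\big(m(U_t)-cR_t\big)dt\le x+\frac{m_0}c .
\end{equation}
With the convention $U_t=R_t=0$ for $t\ge\tau$, define the bounded metric
\[
d(\pi,\pi')=\E\int_0^\infty e^{-ct}\big(|U_t-U'_t|+|R_t-R'_t|\big)dt .
\]

Write $\nu'\succeq\nu$ if $\nu'[0,t]\le\nu[0,t]$ for all finite $t$. A \emph{solvency rule} is a weakly closed set $\cC$ of laws on $[0,\infty]$ such that $\nu'\succeq\nu\in\cC$ implies $\nu'\in\cC$. A strategy is \emph{feasible} if $\nu^\pi\in\cC$. The problem is to find
\[
V=\sup\{J(\pi):\nu^\pi\in\cC\}.
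\]
Examples of convex rules are $\E e^{-\tau}\le\varepsilon$ and
\begin{equation}\label{profile}
\PP(\tau<t)\le\varepsilon(t)\quad\text{for all $t$ in an arbitrary subset of }(0,\infty].
\end{equation}
A finite union of rules is again a rule, in general not convex.

We need some explicit functions. Let $u_m$ maximize $m$. For $k\in\R$ put
\[
H(k)=\max_{l\le u\le u_m}\{m(u)-\tfrac12\sigma^2u^2k\},
\]
and let $\hat u(k)$ be the maximizer. It equals $u_m$ for $k\le0$. By strong concavity,
\begin{equation}\label{strong}
H(k)-m(u)+\tfrac12\sigma^2u^2k\ge a\,(u-\hat u(k))^2\qquad(k\ge0,\ l\le u\le1).
\end{equation}
Adding two such inequalities shows that $\hat u$ is nonincreasing and Lipschitz. Also $H'=-A$, where $A=\frac12\sigma^2\hat u^2$. Set
\[
\kappa=\max_{l\le u\le1}\frac{2m(u)}{\sigma^2u^2},\qquad u_*=\hat u(\kappa),\qquad \gamma=\frac c\kappa .
\]
Then $\kappa$ is the only zero of $H$, and $u_*$ attains the maximum that defines $\kappa$. Under (LY) we have $u_*=l$.

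For $s\in\{0,\gamma\}$ let $K_s$ vanish on $(-\infty,0]$ and solve
\begin{equation}\label{wave}
A(K_s)K_s'=c+K_sH(K_s)-sK_s\quad\text{on }(0,\infty).
\end{equation}
Put $Y_s(\xi)=\int_0^\xi K_s$, and abbreviate $K=K_\gamma$, $Y=Y_\gamma$. On $[0,\infty)$, $K$ increases strictly to $K(\infty)=\kappa$, while $K_0$ increases strictly to a limit above $\kappa$. Define $b_0$, $f$ and $u_0$ by
\[
K_0(b_0)=\kappa,\qquad f(r)=\int_0^re^{Y_0(b_0-\xi)}d\xi,\qquad u_0(r)=\hat u(K_0(b_0-r)).
\]
Let $\pi_\beta$ be the strategy with retention $u_0(R_t)$ and constant barrier $\beta$. Then $\pi_{b_0}$ is the unconstrained optimum of \cite{GLZ}, with return $f(x)$; this is also the case $G=0$ of Lemma \ref{ver} below. The strategy of \cite{LY} is $\pi_{b^*}$.

\section{Main results}

The optimal strategies will solve, up to ruin, the reflected equation
\begin{equation}\label{sde}
U_t=u(t,R_t)\quad dt\otimes d\PP\text{-a.e.},\qquad L_t=\sup_{0\le s\le t}\big(X_s-b(s)\big)^+ .
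\end{equation}

\begin{theorem}\label{T1}
Assume {\rm(M)}, and let $\cC$ be a solvency rule with a feasible strategy.

{\rm(i)} An optimal strategy $\pi^*$ exists, and no lottery of strategies whose ruin law lies in $\cC$ does better. If $\cC$ is convex, then $\pi^*$ is unique and every feasible $\pi$ satisfies
\[
d(\pi,\pi^*)\le C\,(V-J(\pi))^{1/3},
\]
where $C$ depends only on $x$ and the model.

{\rm(ii)} Every optimal strategy solves \eqref{sde} for a deterministic right-continuous $b:[0,\infty)\to[b_0,\infty]$ and a Borel function $u$. There is $t_*\in[0,\infty]$ such that $b=\infty$ on $[0,t_*)$, $b$ is finite and continuous on $(t_*,\infty)$, and $u$ is continuous on $(t_*,\infty)\times(0,\infty)$. For $t>0$, $b(t)$ is the essential supremum of $R_t$. The ruin time has no atom in $[0,\infty)$.

{\rm(iii)} The function $r\mapsto\max\{u(t,r),u_*\}$ is nondecreasing, and
\begin{gather}
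b(t)\le b(s)+\gamma(t-s)\qquad(0\le s\le t),\label{speed}\\
u(t,r)\le\min\big\{u_0(r),\ \hat u\big(K(b(t)-r)\big)\big\}.\label{ret}
\end{gather}
\end{theorem}

Since there are no atoms, the solution is unchanged if $\tau<t$ is replaced by $\tau\le t$ at the finite dates in \eqref{profile}, provided the new constraint is feasible.

\begin{theorem}\label{T2}
Assume {\rm(M)}. Let $0<T_1<\dots<T_N<\infty$, and suppose that the constraints $\PP(\tau\le T_i)\le\varepsilon_i$, $1\le i\le N$, are feasible. Let $\pi^*$ be the optimal strategy.

{\rm(i)} For every $\beta$, the set $\{t\ge0:b(t)>\beta\}$ is a union of at most $N$ intervals. From time $T_N$ on, $b=b_0$ and $u=u_0$.

{\rm(ii)} If some strategy satisfies all the constraints strictly, then $b$ is finite and continuous on $[0,\infty)$, and $\pi^*$ is the only solution of \eqref{sde}.

{\rm(iii)} Let $N=1$. Then $b$ is first nondecreasing and then nonincreasing; the first phase may be absent. If $\pi_{b_0}$ is feasible, then $\pi^*=\pi_{b_0}$. Otherwise $\PP(\tau^{\pi^*}\le T_1)=\varepsilon_1$.
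\end{theorem}

\begin{theorem}\label{T3}
Assume {\rm(M)} and $u_*=l$, and fix $\varepsilon\in(e^{-\kappa x},1)$. Let $b_T$ be the optimal barrier for the constraint $\PP(\tau\le T)\le\varepsilon$, and put $s_0=m(l)/(m(l)+\gamma)$. As $T\to\infty$, uniformly for $s\in[0,1]$,
\[
\frac{b_T(sT)}T\longrightarrow\ell(s):=
\begin{cases}
\gamma s,&0\le s\le s_0,\\
\sigma l\sqrt{2cs(1-s)}-m(l)(1-s),&s_0\le s\le1 .
\end{cases}
\]
In particular, when $u_*=l$ the constant $\gamma$ in \eqref{speed} cannot be lowered.
\end{theorem}

\begin{theorem}\label{T4}
Assume {\rm(LY)}. For every $x>0$ and $\beta>b_0$ there is a strategy $\pi^*$ of the form \eqref{sde} such that $J(\pi^*)>J(\pi_\beta)$ and
\[
\PP(\tau^{\pi^*}\le t)\le\PP(\tau^{\pi_\beta}\le t)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\noindent{\bf Economic interpretation.}

(1) However many dates the supervisor monitors, the company only needs to know the time and its current reserve. Supervision never lowers the barrier below $b_0$ and never raises the retention above $u_0$.

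(2) The barrier never rises faster than $c/\kappa$. A single test date creates at most one hump. For a distant date the barrier peaks well before that date, because a late payout leaves little time for ruin.

(3) Under (LY), $\hat u(k)=l$ for $k\ge k_1:=(\mu/l-2a)/\sigma^2$, and $k_1<\kappa$. By \eqref{ret}, the retention can exceed its minimum only in a layer of width $K^{-1}(k_1)$ below the barrier. This width is the same for every rule.

(4) Our constraints are imposed at time $0$ for the actual initial reserve, whereas \cite{LY} tests a company started at its barrier. We do not treat tests that are repeated conditionally at later times. Theorem \ref{T4} compares the two approaches directly: whenever $b^*>b_0$, all the ruin probabilities of $\pi_{b^*}$ can be kept or lowered while the return strictly increases.

\section{Analysis of risk in the model}

Put $\sigma_l=\sigma l$ and $m_l=\kappa\sigma_l^2/2$, so that $m_l=m(l)$ if $u_*=l$. With $\Phi$ the standard normal distribution function, let
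\begin{equation}\label{psi}
\psi(s,r)=\Phi\Big(\frac{-r-m_ls}{\sigma_l\sqrt s}\Big)+e^{-\kappa r}\Phi\Big(\frac{m_ls-r}{\sigma_l\sqrt s}\Big).
\end{equation}
This is the probability that a Brownian motion with drift $m_l$ and volatility $\sigma_l$, started at $r$, hits $0$ by time $s$. It is less than $e^{-\kappa r}$ for $r>0$.

\begin{lemma}\label{risk}
For every strategy and every stopping time $\rho\le\tau$, on $\{\rho<\infty\}$,
\[
\PP(\tau\le\rho+s\mid\cF_\rho)\ge\psi(s,R_\rho),\qquad
\E\Big[\int_\rho^\tau e^{-c(t-\rho)}(1+R_t)\,dt\,\Big|\,\cF_\rho\Big]\le CR_\rho ,
\]
where $C$ depends only on the model. If $u_*=l$, the strategy $U=l$, $L=0$ gives equality in the first bound.
\end{lemma}

\begin{proof}
By conditioning, it suffices to start at time $0$ from a reserve $r$. Continue $U$ by $l$ after ruin. Since $m(u)\le\kappa\sigma^2u^2/2$, a time change gives
\[
R_t\le r+\tfrac\kappa2Q_t+B_{Q_t},\qquad Q_t=\sigma^2\int_0^tU_s^2ds\ge\sigma_l^2t,
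\]
with $B$ a Brownian motion. Hence $\tau$ is at most a hitting time with distribution function $\psi(\cdot,r)$. This proves the first bound, and the equality case is clear. The Laplace transform of that hitting time at $c$ is $e^{-\Theta r}$ for a constant $\Theta$. So $\E\int_0^\tau e^{-ct}dt\le\Theta r/c$. The remaining term is bounded by \eqref{J} and $J\ge0$.
\end{proof}

\begin{lemma}\label{support}
Let $b\ge b_0$ be right-continuous and satisfy \eqref{speed}. Let $\pi$ be a strategy whose dividends are given by \eqref{sde}. For $t>0$, the support of $R_t$ on $\{\tau>t\}$ is the closure of $(0,b(t))$, and $\PP(\tau=t)=0$.
\end{lemma}

\begin{proof}
Let $0<r<b(t)$. The assumptions on $b$ give a continuous positive $\phi\le b$ on $[0,t]$ with $\phi(0)=x\wedge b(0)$ and $\phi(t)=r$. The map $X\mapsto R$ is Lipschitz in the uniform norm and sends $\phi+(x-b(0))^+$ to $\phi$. An It\^o process with bounded drift, and with volatility bounded above and away from zero, stays with positive probability in any uniform neighbourhood of a continuous path with the same starting point \cite[Section I.8]{B}. This proves the first claim.

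The reserve cannot jump to $0$, so $\{\tau=t\}\in\cF_{t-}$. Fix a large constant $M$, let $h$ be small, and work on $\{\tau>t-h\}$. If $R_{t-h}\le M\sqrt h$, ruin occurs by $t-h/2$ with conditional probability at least $\psi(h/2,M\sqrt h)$, which is bounded below uniformly in $h$. Otherwise, ruin by time $t$ requires $X$ to oscillate by $M\sqrt h$ on $[t-h,t]$. By Doob's inequality this has conditional probability at most $1/2$. Thus $\PP(\tau=t\mid\cF_{t-h})$ stays away from $1$ as $h\to0$. L\'evy's zero-one law gives $\PP(\tau=t)=0$.
\end{proof}

\section{Numerical example}

Take the parameters of \cite{LY}: $\mu=2$, $\sigma^2=50$, $l=0.5$, $a=0.1$, $\delta=0.01$ and $c=0.05$. Then $m(l)=0.965$, $\kappa=0.1544$ and $\gamma\approx0.324$. Under no solvency rule does the optimal barrier rise by more than $0.324$ per unit of time. The profile of Theorem \ref{T3} is linear up to $s_0\approx0.749$. Its maximum is
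\[
\tfrac12\Big(\sqrt{m(l)^2+2c\sigma^2l^2}-m(l)\Big)\approx0.256,
\]
attained at $s\approx0.827$.

\section{Properties of the penalized return function}

Let $\cG$ be the convex cone of functions
\[
G(t)=\int_t^\infty e^{-cs}g(s)\,ds,\qquad G(\infty)=0,
\]
where $g\ge0$ is Lipschitz with compact support in $\R$. We view $G(\tau)$ as a penalty for ruin. Given $G$, fix $S>0$ with $g=0$ on $[S,\infty)$. Put
\[
\cH(p,q)=\max_{l\le u\le u_m}\{\tfrac12\sigma^2u^2q+m(u)p\},
\]
so that $\cH(p,q)=pH(-q/p)$ for $p>0$. The lemmas of this section are proved in the appendix.

\begin{lemma}\label{exist}
For $G\in\cG$ there is $v:\R\times[0,\infty)\to[1,\infty)$ with $v,v_r$ continuous and $v_t,v_{rr}\in L^2_{\rm loc}$, such that
\begin{equation}\label{pde}
v_t+\partial_r\cH(v,v_r)=cv\,\mathbf 1_{\{v>1\}},\qquad \cH(v,v_r)(t,0)=-g(t).
\end{equation}
Moreover, $v=f'$ for $t\ge S$, and $v=1$ for all large $r$, uniformly in $t$. In $\{r>0,\ v>1\}$, $v$ is a classical solution of
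\begin{equation}\label{lin}
v_t+\tfrac12\sigma^2u^2v_{rr}+m(u)v_r=cv,\qquad\text{where } u=\hat u(k),\quad k=-v_r/v .
\end{equation}
\end{lemma}

\begin{lemma}\label{shape}
There is a continuous $b:\R\to[b_0,\infty)$ satisfying \eqref{speed} such that $\{v>1\}=\{r<b(t)\}$ and
\begin{equation}\label{steep}
\log v(t,r)\ge Y(b(t)-r),\qquad k(t,r)\ge\max\{K(b(t)-r),\,K_0(b_0-r)\}.
\end{equation}
The function $r\mapsto\min\{k(t,r),\kappa\}$ is nonincreasing.
\end{lemma}

\begin{lemma}\label{humps}
Suppose that, for every $\alpha>0$, $\{g>\alpha\}$ is a union of at most $N$ intervals. Then there are no $\beta$ and $s_1<\dots<s_{2N+1}$ with $b(s_i)>\beta$ for odd $i$ and $b(s_i)<\beta$ for even $i$.
\end{lemma}

Define
\[
F(t,r)=e^{-ct}\int_0^rv(t,\xi)\,d\xi-G(t),\qquad
\Delta_G(\pi)=F(0,x)-J(\pi)+\E G(\tau).
\]
Let $\Psi(t,r)$ be the infimum of $\E G(t+\tau)$ over strategies with initial reserve $r$. For a strategy $\pi$, with $L^c$ the continuous part of $L$, define the loss up to time $t\le\tau$ by
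\begin{align*}
\Lambda_t={}&\int_0^te^{-cs}\Big\{v\big[H(k)-m(U_s)+\tfrac12\sigma^2U_s^2k\big]+c(R_s-b(s))^+\Big\}ds\\
&+\int_0^te^{-cs}(v-1)\,dL^c_s+\sum_{s\le t}e^{-cs}\int_{R_s}^{R_{s-}}(v(s,\xi)-1)\,d\xi .
\end{align*}
Here $v$ and $k$ are evaluated at $(s,R_s)$ unless shown otherwise. Every term is nonnegative.

\begin{lemma}\label{ver}
We have $\Delta_G(\pi)=\E\Lambda_\tau$ and $\inf_\pi\Delta_G(\pi)=0$. For $0\le r\le b(t)$,
\begin{gather}
e^{ct}\Psi(t,b(t))\le b(t)+\gamma/c,\label{lower}\\
\int_0^{b(t)-r}e^{Y(\xi)}d\xi\le\int_r^{b(t)}v(t,\xi)\,d\xi\le b(t)+\frac{m_0}c+e^{ct}\Psi(t,r).\label{upper}
\end{gather}
\end{lemma}

\begin{lemma}\label{stab}
For two strategies and a bounded stopping time $\rho\le\tau^1\wedge\tau^2$,
\begin{equation}\label{avg}
\frac a2\,\E\int_0^\rho e^{-ct}(U^1_t-U^2_t)^2dt\le\E(\Lambda^1_\rho+\Lambda^2_\rho).
\end{equation}
There is a constant $C$, independent of $G$, such that
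\begin{equation}\label{unif}
d(\pi^1,\pi^2)\le C\big(\Delta_G(\pi^1)+\Delta_G(\pi^2)\big)^{1/3}.
\end{equation}
\end{lemma}

\begin{lemma}\label{compact}
Let $G_n\in\cG$ with $\sup_nG_n(t_0)<\infty$. Along a subsequence, $b_n$ converges locally uniformly on $(t_0,\infty)$, and $v_n,\partial_rv_n$ converge locally uniformly on $(t_0,\infty)\times(0,\infty)$. The limit satisfies \eqref{steep}, and it satisfies \eqref{lin} classically in $\{0<r<b(t)\}$.
\end{lemma}

\begin{lemma}\label{complete}
The metric $d$ is complete, and $\pi\mapsto(J(\pi),\nu^\pi)$ is continuous.
\end{lemma}

\section{Proof of the main results}

We first identify the strategies whose loss can be made arbitrarily small.

\begin{proposition}\label{limit}
If $G_n\in\cG$ and $\Delta_{G_n}(\pi)\to0$, then $\pi$ has the properties in Theorem \ref{T1}{\rm(ii), (iii)}. Along a subsequence, $b_n$ converges pointwise to a function whose right-continuous version is $b$, and the convergence of Lemma \ref{compact} holds for $t>t_*$.
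\end{proposition}

\begin{proof}
The functions $b_n(t)-\gamma t$ are nonincreasing. By Helly's theorem we may assume that $b_n\to\tilde b$ pointwise, with values in $[b_0,\infty]$. Put $b(t)=\tilde b(t+)$. Then $b\le\tilde b$, with equality outside a countable set, and $b$ satisfies \eqref{speed}.

We have $\E\Lambda^n_\tau\to0$ and $v_n-1\ge Y(b_n(t)-r)$. Fatou's lemma gives two facts. First, $R_t\le b(t)$ for almost every $t<\tau$, hence for all $t<\tau$ by right-continuity. Second, $dL$, including its atoms, is carried by $\{t:R_t\ge b(t)\}$. These are the conditions of Skorokhod's lemma, so $L$ is given by \eqref{sde}. The statements about the essential supremum and atoms follow from Lemma \ref{support} and $R_0=x\wedge b(0)>0$.

Let $t_*=\inf\{t:b(t)<\infty\}$ and $t_0>t_*$. Then $b_n(t_0)$ is bounded. By Lemma \ref{risk} and \eqref{lower}, for every $s>0$,
\[
e^{ct_0}G_n(t_0+s)\,\psi(s,b_n(t_0))\le b_n(t_0)+\gamma/c .
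\]
So $G_n(t)$ is bounded for every $t>t_*$. Lemma \ref{compact} and a diagonal argument give the asserted convergence for $t>t_*$.

By \eqref{strong}, along a further subsequence, $u_n(t,R_t)\to U_t$ almost everywhere before ruin. Put $u=\limsup u_n$. Then $U_t=u(t,R_t)$, and $u$ is continuous for $t>t_*$, $r>0$. Finally, \eqref{ret} and the monotonicity of $\max\{u,u_*\}$ pass to the limit from Lemma \ref{shape}, because $\hat u$ is continuous and nonincreasing.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}.}
Let $\cK$ be the closed convex hull of all pairs $(J(\pi),\nu^\pi)$. It is compact. By Lemma \ref{ver},
\[
\max_{(w,\nu)\in\cK}\Big\{w-\int G\,d\nu\Big\}=F(0,x).
\]
Let $(w^*,\nu^*)$ maximize $w$ over the points of $\cK$ with $\nu\in\cC$. Then $w^*$ bounds the return of every feasible strategy or lottery.

Suppose first that $\cC$ is convex. We use the minimax theorem \cite{F}: maximum and infimum commute for a function that is affine and continuous in a variable ranging over a compact convex set, and affine in a variable ranging over a convex set. Apply it to
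\[
w-\int G\,d\nu+\int G\,d\nu',\qquad ((w,\nu),\nu')\in\cK\times\cC,\quad G\in\cG .
\]
The infimum over $G$ is $w$ if $\nu\succeq\nu'$, and $-\infty$ otherwise. Since $\cC$ is monotone, there are $G_n\in\cG$ with
\[
\delta_n:=F_n(0,x)+\max_{\nu\in\cC}\int G_n\,d\nu-w^*\longrightarrow0 .
\]

Choose strategies $\pi^n$ with $\Delta_{G_n}(\pi^n)\le1/n$. Choose finitely supported lotteries $P_i$ of strategies whose mean of $(J,\nu^\pi)$ tends to $(w^*,\nu^*)$. For fixed $n$,
\[
\lim_i\int\Delta_{G_n}\,dP_i=F_n(0,x)-w^*+\int G_n\,d\nu^*\le\delta_n .
\]
By \eqref{unif} and Jensen's inequality,
\[
\limsup_i\int d(\pi,\pi^n)\,P_i(d\pi)\le\omega_n:=C(\delta_n+1/n)^{1/3}.
\]
Hence $d(\pi^n,\pi^{n'})\le\omega_n+\omega_{n'}$. By Lemma \ref{complete}, $\pi^n$ converges to a strategy $\pi^*$, and $\int d(\pi,\pi^*)P_i(d\pi)\to0$. Continuity gives $(J(\pi^*),\nu^{\pi^*})=(w^*,\nu^*)$. Thus $\pi^*$ is optimal and $V=w^*$.

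Every feasible $\pi$ satisfies $\Delta_{G_n}(\pi)\le\delta_n+V-J(\pi)$. Applying \eqref{unif} to $\pi$ and $\pi^n$ and letting $n\to\infty$ gives the estimate in (i), and hence uniqueness. Also $\Delta_{G_n}(\pi^*)\to0$, so Proposition \ref{limit} gives (ii) and (iii).

For a general rule, apply this argument to the convex rule $\{\nu:\nu\succeq\nu^*\}\subset\cC$. It has the same $w^*$, so we obtain an optimal strategy. Any optimal $\pi$ is also optimal for the convex rule $\{\nu:\nu\succeq\nu^\pi\}$, and therefore satisfies (ii) and (iii). \qed

\medskip\noindent{\bf Proof of Theorem \ref{T2}.}
The closed rule is $\cC=\{\nu:\nu[0,T_i)\le\varepsilon_i\text{ for all }i\}$. For small $h>0$ let $G_{i,h}\in\cG$ have as its function $g$ a tent supported on $[T_i-h,T_i]$, normalized so that $G_{i,h}(0)=1$. Put
\[
V_h=\max\Big\{w:(w,\nu)\in\cK,\ \int G_{i,h}\,d\nu\le\varepsilon_i\text{ for all }i\Big\}.
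\]
Then $V_h\ge V$. Every limit point of maximizers as $h\to0$ has $\nu\in\cC$, so $V_h\to V$. The minimax theorem now gives $\lambda_{i,h}\ge0$ such that, for $G_h=\sum_i\lambda_{i,h}G_{i,h}$,
\begin{equation}\label{dual}
F_h(0,x)+\sum_i\lambda_{i,h}\varepsilon_i\longrightarrow V .
\end{equation}
It follows that $\Delta_{G_h}(\pi^*)\to0$, and Proposition \ref{limit} applies.

(i) Suppose that $\{b>\beta\}$ has more than $N$ components. After a slight increase of $\beta$, the function $b$ has the strict pattern described in Lemma \ref{humps}. By right-continuity and pointwise convergence, some $b_h$ has this pattern too, which is impossible. For $t\ge T_N$ we have $v_h=f'$, which gives the second claim.

(ii) If $\pi$ satisfies the constraints strictly, then
\begin{equation}\label{slater}
F_h(0,x)+\sum_i\lambda_{i,h}\varepsilon_i\ge\sum_i\lambda_{i,h}\big(\varepsilon_i-\PP(\tau^\pi\le T_i)\big).
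\end{equation}
So the $\lambda_{i,h}$ are bounded, and Lemma \ref{compact} applies with $t_0=-1$. Hence $b$ is finite and continuous on $[0,\infty)$.

Take two solutions of \eqref{sde}. Let $\rho$ be the minimum of $1/\eta$ and the first time at which one of the reserves falls to $\eta>0$. By the locally uniform convergence, the expected losses of both solutions up to $\rho$, computed for $G_h$, tend to zero along the subsequence. By \eqref{avg} their retentions agree up to $\rho$. Then so do their processes $X$ and $L$. Let $\eta\to0$.

(iii) By (i), all superlevel sets of $b$ are intervals, which is the first claim. The second follows from uniqueness. If $\pi_{b_0}$ is infeasible, then $V<f(x)$, because the unconstrained optimum is unique. If the constraint were slack for $\pi^*$, a lottery with a small weight on $\pi_{b_0}$ would be feasible and would return more than $V$. This contradicts Theorem \ref{T1}(i). \qed

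\medskip\noindent{\bf Proof of Theorem \ref{T3}.}
The strategy $U=l$, $L=0$ has ruin probability $e^{-\kappa x}<\varepsilon$. For fixed $T$, use the preceding construction and pass to a subsequence with $\lambda_{1,h}\to\lambda_T$. By \eqref{dual} and \eqref{slater},
\[
\lambda_T\le f(x)/(\varepsilon-e^{-\kappa x}).
\]
We also have $\liminf_{T\to\infty}\lambda_T>0$. Indeed, $F_h(0,x)\ge f(x)-\lambda_{1,h}$, so $V\ge f(x)-\lambda_T$. If $\lambda_T\to0$ along a sequence $T\to\infty$, then \eqref{unif} with $G=0$ shows that the optimal strategies converge to $\pi_{b_0}$. Under $\pi_{b_0}$ the reserve is bounded, so ruin is certain by Lemma \ref{risk}. Thus $\PP(\tau\le T)\to1$, a contradiction.

For $t<T-h$, Lemma \ref{risk} gives
\[
\lambda_{1,h}\psi(T-h-t,r)\le\Psi_h(t,r)\le\lambda_{1,h}\psi(T-t,r).
\]
Let $h\to0$ in \eqref{lower} and \eqref{upper}. For $0\le t<T$ and $0\le r<b_T(t)$ we obtain
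\begin{gather}
\lambda_Te^{ct}\psi(T-t,b_T(t))\le b_T(t)+\gamma/c,\label{a1}\\
\int_0^{b_T(t)-r}(e^{Y(\xi)}-1)\,d\xi\le r+\frac{m_0}c+\lambda_Te^{ct}\psi(T-t,r).\label{a2}
\end{gather}

Fix $s\in[0,1)$ and $z>0$. By \eqref{psi}, $-T^{-1}\log\psi((1-s)T,zT)$ converges to
\[
I(s,z)=\begin{cases}\kappa z,&z\le m_l(1-s),\\[2pt]
\dfrac{(z+m_l(1-s))^2}{2\sigma_l^2(1-s)},&z\ge m_l(1-s).\end{cases}
\]
This function is strictly increasing in $z$, and $I(s,\ell(s))=cs$. Put $t=sT$.

If $z<\ell(s)$, then $e^{ct}\psi(T-t,zT)$ grows exponentially in $T$. Since $\psi$ decreases in $r$, \eqref{a1} forces $b_T(t)>zT$ for large $T$. If $z>\ell(s)$, the same quantity tends to zero. Since $Y$ grows linearly, \eqref{a2} with $r=zT$ gives $b_T(t)\le zT+O(\log T)$. Also $b_T(T)=b_0$.

This proves pointwise convergence on $[0,1]$. It is uniform because $b_T(sT)/T-\gamma s$ is monotone in $s$ and $\ell$ is continuous. \qed

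\medskip\noindent{\bf Proof of Theorem \ref{T4}.}
Apply Theorem \ref{T1} to the convex rule $\{\nu:\nu\succeq\nu^{\pi_\beta}\}$. It suffices to show that $\pi_\beta$ is not optimal. Suppose that it is, and let $b$, $u$, $v$ be the limits from Proposition \ref{limit}. By Lemma \ref{support} and continuity, $b\equiv\beta$ and $u(t,r)=u_0(r)$ for $t>0$, $0<r<\beta$. Thus $v$ and $f'$ solve the same linear equation \eqref{lin} on $(0,\infty)\times(0,b_0)$.

Under (LY) there is an interval $(x_1,x_2)\subset(0,b_0)$ on which $l<u_0<1$. There $k=(\mu/u_0-2a)/\sigma^2=K_0(b_0-r)$, so $v=C(t)f'$. The equation forces $C$ to be constant. By \eqref{steep}, $v/f'$ is nonincreasing in $r$. Hence $Cf'-v$ is a nonnegative solution on $(0,\infty)\times(x_1,b_0)$ that vanishes for $r<x_2$. By the strong maximum principle it vanishes identically. Therefore $k(t,b_0)=0$, whereas \eqref{steep} gives $k(t,b_0)\ge K(\beta-b_0)>0$. \qed

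\section{Appendix}

For $\beta>0$ let $v_\beta(r)=e^{Y_0(\beta-r)}$. By \eqref{wave}, it is a stationary solution of \eqref{pde} with $g$ replaced by the constant
\[
g_\beta=-v_\beta(0)H(K_0(\beta))=c\int_0^\beta v_\beta(r)\,dr-m_0 .
\]
We have $v_{b_0}=f'$ and $g_{b_0}=0$, and $g_\beta$ increases strictly to infinity.

\medskip\noindent{\bf Proof of Lemma \ref{exist}.}
Choose $\beta\ge b_0$ with $g_\beta\ge\max g$, and choose $M>\beta$. Let $E=\{\varphi\in H^1(0,M):\varphi(M)=0\}$ and $\chi_\eta(z)=\min\{1,z^+/\eta\}$. We approximate $v(S-s,\cdot)-1$ by the solution $z(s)$ of
\begin{equation}\label{pen}
\langle z_s,\varphi\rangle+\int_0^M\big[\cH(1+z,z_r)\varphi_r+c(z+\chi_\eta(z))\varphi\big]dr=g(S-s)\varphi(0),\qquad\varphi\in E,
\end{equation}
with $z(0)=z_0:=f'-1$. The function $\cH$ is Lipschitz, and
\[
(\cH(p,q)-\cH(p',q'))(q-q')\ge\tfrac12\sigma_l^2(q-q')^2-\|m\|_\infty|p-p'||q-q'| .
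\]
So the spatial operator in \eqref{pen} is Lipschitz from $E$ to $E'$. After adding a multiple of the identity it is strongly monotone, with constants independent of $\eta$. For such operators the Cauchy problem has a unique solution in $L^2(E)\cap H^1(E')$ on bounded time intervals \cite[Chapter 2, \S1]{L}. Testing with the positive part of a difference and using Gronwall's lemma gives the comparison principle. Zero is a subsolution because $-m_0\le g$. Hence $z\ge0$.

Extend $z$ by $z_0$ for $s<0$. It then solves \eqref{pen} with the additional source $c(\chi_\eta(z_0)-\mathbf 1_{\{z_0>0\}})\mathbf 1_{\{s<0\}}$, which is bounded by $c$. In the equation for $z(\cdot+h)-z$, the sources differ by $O(h)$ in $L^1(L^2)+L^2(E')$. The energy estimate therefore bounds $z_s$ in $L^\infty(L^2)$ on bounded intervals, uniformly in $\eta$.

Now \eqref{pen} bounds $\cH(1+z,z_r)$ in $L^\infty(H^1)$ and shows that its value at $r=0$ is $-g$. Since $z_r$ is a Lipschitz function of $z$ and $\cH(1+z,z_r)$, it follows that $z$ is bounded in $L^\infty(H^2)$. By interpolation, $z$ and $z_r$ are H\"older continuous in $(s,r)$, uniformly in $\eta$.

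Along a sequence $\eta\to0$, $z$ and $z_r$ converge locally uniformly, and $\chi_\eta(z)$ converges weakly to some $\chi$. On $\{z>0\}$ we have $\chi=1$. Almost everywhere on $\{z=0\}$ we have $z_s=z_r=z_{rr}=0$, so the equation gives $\chi=0$ there. This is \eqref{pde}.

The function $\mathbf 1_{\{z>0\}}$ is nondecreasing in $z$, so comparison also holds for the limit equation and gives $1+z\le v_\beta$. We may thus extend $v$ by $1$ for $r>M$, and by $f'$ for $t>S$. In $\{v>1\}$ the chain rule gives \eqref{lin} almost everywhere. Its coefficients are H\"older continuous, so $v$ is a classical solution by interior Schauder theory \cite{LSU}. \qed

\medskip
The next two proofs use an elementary form of Sturm's principle. A \emph{word} is a finite alternating sequence of signs $\epsilon_1,\dots,\epsilon_p$. It \emph{occurs} in a function $D$ at time $t$ if $\epsilon_iD(t,r_i)>0$ for some $r_1<\dots<r_p$.

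\begin{lemma}\label{sturm}
Let $D$ be continuous on $[t_0,t_1]\times[0,M]$. Suppose that for each $t\in[t_0,t_1)$:

{\rm(a)} at every positive local maximum of $|D(t,\cdot)|$ in $(0,M)$, the derivative $\partial_t|D|$ exists and is nonnegative;

{\rm(b)} $\epsilon_1D(t,\cdot)$ has no positive local maximum at $0$, and $\epsilon_pD(t,\cdot)$ has none at $M$.

If the word $\epsilon_1,\dots,\epsilon_p$ occurs at time $t_0$, then it occurs at time $t_1$.
\end{lemma}

\begin{proof}
Maximize $e^t\min_i\epsilon_iD(t,r_i)$ over $t\in[t_0,t_1]$ and $0\le r_1\le\dots\le r_p\le M$. The maximum is positive. Suppose that it is attained at some $t<t_1$. Move each $r_i$ to a maximum point of $|D(t,\cdot)|$ in its component of $\{D(t,\cdot)\ne0\}$. This preserves the order and does not decrease the minimum. By (b), the new points are interior. By (a), a small increase of $t$ increases the maximized expression, a contradiction.
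\end{proof}

\noindent{\bf Proof of Lemma \ref{shape}.}
Put $y=\log v\ge0$, so that $k=-y_r$. In $\{r>0,\ y>0\}$,
\begin{equation}\label{y}
y_t+A(k)y_{rr}=c+kH(k).
\end{equation}
The boundary condition $vH(k)=-g\le0$ gives $k(t,0)\ge\kappa$. In particular, $y(t,0)>0$.

We apply Lemma \ref{sturm} to $D=y-\tilde y$, where $\tilde y$ is one of
\[
Y(\beta+\gamma t-r),\qquad Y_0(\beta-r)+C,\qquad C-jr+(c+jH(j))t\quad(0<j<\kappa).
\]
Each of these solves \eqref{y} where $\tilde k:=-\tilde y_r$ is positive. In the second family we take $M=\beta$ whenever $C\ne0$.

Condition (a) always holds. Indeed, $k=\tilde k$ at an interior extremum of $D(t,\cdot)$. If $\tilde k>0$, then $y>0$, both functions solve \eqref{y}, and $D_t=-A(k)D_{rr}$. If $\tilde k=0$, then $\tilde y_t=0$ at the point and $\tilde y$ vanishes to its right. So $D=y>0$, $y_{rr}\le0$ and $D_t\ge c$.

If $\tilde k(t,0)<\kappa$, then $D_r(t,0)<0$. In that case the first half of (b) holds for every word beginning with a minus sign. This applies in all three steps below.

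\emph{Step 1: travelling waves.} Take $\tilde y=Y(\beta+\gamma t-r)$ with $\beta\in\R$, and take $M$ so large that $D(\cdot,M)=0$. By \eqref{wave}, the profile $Y_s$ reaches the slope $k\in(0,\kappa)$ at the height
\[
\int_0^k\frac{jA(j)\,dj}{c+jH(j)-sj},
\]
which is larger for $s=\gamma$ than for $s=0$. Thus $Y_0$ is strictly steeper than $Y$ at equal positive heights. For $t\ge S$ it follows that $D_r<0$ at every zero of $D$ in $[0,b_0)$, while $D\le0$ on $[b_0,\infty)$. So the word $(-,+)$ does not occur for $t\ge S$. By Lemma \ref{sturm} it never occurs.

Let $r<r'$ and $y(t,r')>0$. Choose $\beta$ so that $\tilde y(t,r')$ is slightly below $y(t,r')$. Then $D(t,r)\ge0$, and in the limit
\[
y(t,r)\ge Y\big(Y^{-1}(y(t,r'))+r'-r\big).
\]
Hence $\{y(t,\cdot)>0\}$ is an interval $[0,b(t))$. Letting $r'\uparrow b(t)$ gives $y\ge Y(b(t)-r)$. Letting $r\uparrow r'$ gives $k\ge K(Y^{-1}(y))\ge K(b(t)-r)$.

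If $b(s)<b(t)$, then
\begin{equation}\label{cont}
Y(b(t)-b(s))\le y(t,b(s))-y(s,b(s)),
\end{equation}
so $b$ is continuous. Finally, fix $t$ and take $\beta=b(t)-\gamma t$. The word $(-)$ does not occur at time $t$, hence not at any $s<t$. Thus $b(s)\ge b(t)-\gamma(t-s)$.

\emph{Step 2: stationary profiles.} Let $0<\beta<b_0$. For $\tilde y=Y_0(\beta-r)$ and large $M$, the word $(-)$ does not occur for $t\ge S$, and so it never occurs. Letting $\beta\uparrow b_0$ gives $b\ge b_0$.

Next take $\tilde y=Y_0(\beta-r)+C$ on $[0,\beta]$. We have $D_r(t,\beta)=-k(t,\beta)<0$, so (b) holds for $(-,+)$. For $t\ge S$, $D$ decreases in $r$. Hence $(-,+)$ never occurs, whatever $C$ is. Therefore $k\ge K_0(\beta-r)$. Let $\beta\uparrow b_0$ again.

\emph{Step 3: affine profiles.} Take the third family, with $M$ so large that $D(\cdot,M)>0$ on the time interval considered. For $t\ge S$, $D$ is convex in $r$. Hence $(-,+,-)$ never occurs, whatever $C$ is.

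If $k(t,r)<j<k(t,r')$ for some $r<r'$, then the maximum of $D(t,\cdot)$ on $[r,r']$ exceeds both end values. A suitable $C$ would then produce this word. As $j\in(0,\kappa)$ is arbitrary, $\min\{k,\kappa\}$ is nonincreasing in $r$. \qed

\medskip\noindent{\bf Proof of Lemma \ref{humps}.}
Suppose that such a pattern exists. Then $\beta>b_0$, so $g_\beta>0$. Let $D=\log v-\log v_\beta$, which vanishes for large $r$. Condition (a) of Lemma \ref{sturm} was checked above.

If $D(t,\cdot)$ has a positive local maximum at $0$, then $v>v_\beta$ and $k\ge K_0(\beta)$ there. Hence
\[
g(t)=-vH(k)\ge g_\beta\,v/v_\beta>g_\beta .
\]
In the same way, a negative local minimum at $0$ implies $g(t)<g_\beta$.

Divide the time axis into finitely many intervals that are closed on the left and open on the right. Mark at most $N$ of them $+$, with $g\ge g_\beta$ on these. Mark the others $-$, with $g\le g_\beta$ on these. By Lemma \ref{sturm}, a word persists during such an interval if its first sign is opposite to the mark.

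We now carry a word forward in time, starting with the empty word. At time $s_i$ we append the sign of $b(s_i)-\beta$. Whenever the first sign of the word equals the current mark, we delete that sign. The word always occurs at the current time. To see that appending is allowed, note that $D(s_i,\cdot)$ has the appended sign between $\beta$ and $b(s_i)$ and vanishes further to the right.

Successive deleted signs are opposite, so each interval allows at most one deletion. Thus at most $N$ of the $N+1$ plus signs are deleted. Hence $D$ is positive somewhere at a time $t\ge S$. But at such times $D=\log f'-\log v_\beta\le0$. \qed

\medskip\noindent{\bf Proof of Lemma \ref{ver}.}
Integrating \eqref{pde} in $r$ gives
\begin{equation}\label{Ft}
F_t=-e^{-ct}\big[vH(k)+c(r-b(t))^+\big],\qquad F(t,0)=-G(t).
\end{equation}
The right side of the first identity is continuous, so $F\in C^{1,2}$. Its derivative $F_r$ is bounded for $t\ge0$. By It\^o's formula, for every bounded stopping time $\rho\le\tau$,
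\begin{equation}\label{ito}
\E\Big[F(\rho,R_\rho)+\int_{[0,\rho]}e^{-cs}dL_s+\Lambda_\rho\Big]=F(0,x).
\end{equation}
Take $\rho=t\wedge\tau$ and let $t\to\infty$. Since $F=e^{-ct}f$ for $t\ge S$, we obtain $\Delta_G(\pi)=\E\Lambda_\tau$.

The function $u=\hat u(k)$ is uniformly continuous for $t\ge0$. Approximate it uniformly within $\eta$ by a Lipschitz function with values in $[l,1]$. With this feedback and the barrier $b$, equation \eqref{sde} has a strong solution by Picard iteration. Only the first term of its loss is nonzero, and that term is $O(\eta)$. Hence $\inf_\pi\Delta_G(\pi)=0$.

Apply this result with an arbitrary starting time and reserve. Together with \eqref{J}, it gives
\[
-\Psi(t,r)\le F(t,r)\le e^{-ct}(r+m_0/c)-\Psi(t,r).
\]
These bounds and \eqref{steep} imply \eqref{upper}. Finally, integrate \eqref{Ft} in time at a level above $\sup b$ and use \eqref{speed}:
\[
F(t,b(t))=\int_t^\infty e^{-cs}\big[m_0-c(b(s)-b(t))\big]ds\ge e^{-ct}\,\frac{m_0-\gamma}c .
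\]
This yields \eqref{lower}. \qed

\medskip\noindent{\bf Proof of Lemma \ref{stab}.}
Put $\theta=\tau^1\wedge\tau^2$ and $\Delta=\Delta_G(\pi^1)+\Delta_G(\pi^2)$. No constant below depends on $G$.

Up to time $\theta$, the average $\bar R=(R^1+R^2)/2$ is the reserve of a strategy with retention $\bar U=(U^1+U^2)/2$. That strategy pays $(L^1+L^2)/2$, together with additional dividends at the rate
\[
m(\bar U)-\tfrac12m(U^1)-\tfrac12m(U^2)\ge\tfrac a4(U^1-U^2)^2 .
\]
Let $\Gamma_t=F(t,\bar R_t)-\frac12F(t,R^1_t)-\frac12F(t,R^2_t)$. It is nonnegative because $k\ge0$. Applying \eqref{ito} to the three strategies gives
\begin{equation}\label{gam}
\E\Gamma_\rho+\frac a4\E\int_0^\rho e^{-ct}(U^1_t-U^2_t)^2dt\le\frac12\E(\Lambda_\rho^1+\Lambda_\rho^2)\le\frac\Delta2 .
\end{equation}
This proves \eqref{avg}.

Let $h_t=\min\{1,|R^1_t\wedge b(t)-R^2_t\wedge b(t)|\}$. If the two reserves are $r_1\le r_2$, then
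\[
\Gamma_t=\frac12\int_{r_1}^{r_2}\min\{r-r_1,r_2-r\}\,(-F_{rr})\,dr,\qquad -F_{rr}\ge e^{-ct}K(b(t)-r).
\]
Restrict the integral to $[r_1+h_t/4,r_1+h_t/2]$ and use $K(\xi)\ge c_1\min\{\xi,1\}$, where $c_1>0$. This gives $\Gamma_t\ge c_1e^{-ct}h_t^3/64$. Taking $\rho=t\wedge\theta$ in \eqref{gam}, and then letting $t\to\infty$, we obtain
\[
\E[e^{-ct}h_t^3;\,t<\theta]\le C\Delta,\qquad \E[e^{-c\theta}h_\theta^3;\,\theta<\infty]\le C\Delta .
\]
Since $R^i\le|X^i|$, the variable $Z=\sup_te^{-ct/3}(1+R^1_t+R^2_t)$ has a second moment bounded independently of the strategies.

Before time $\theta$ we use
\[
|R^1_t-R^2_t|\le(R^1_t-b(t))^++(R^2_t-b(t))^++e^{ct/3}h_tZ .
\]
The first two terms contribute at most $\Delta/c$ to $d$, by the definition of $\Lambda$. By H\"older's inequality, the third contributes at most $C\Delta^{1/3}\int_0^\infty e^{-ct/3}dt$. The retentions contribute at most $C\Delta^{1/2}$, by \eqref{avg}.

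At time $\theta$ one of the reserves is zero. Since $b\ge b_0$, we have $R^1_\theta+R^2_\theta\le Ce^{c\theta/3}h_\theta Z$. By Lemma \ref{risk} and H\"older's inequality, the times after $\theta$ contribute at most
\[
C\,\E[e^{-c\theta}(R^1_\theta+R^2_\theta);\,\theta<\infty]\le C\Delta^{1/3}.
\]
As $d$ is bounded, \eqref{unif} follows. \qed

\medskip\noindent{\bf Proof of Lemma \ref{compact}.}
Use \eqref{upper} with $r=0$, where $\Psi_n(t,0)=G_n(t)$. It bounds $b_n(t)$ and $\int_0^{b_n(t)}v_n\,dr$ locally uniformly for $t\ge t_0$. Since $v_n$ is nonincreasing in $r$, it is locally bounded for $r>0$, uniformly in $n$.

Write $q_n=\partial_rv_n$, $A_n=A(k_n)$, $m_n=m(u_n)$ and $\phi_n=cv_n\mathbf 1_{\{v_n>1\}}$. In the weak sense,
\[
\partial_tv_n+\partial_r(A_n\partial_rv_n+m_nv_n)=\phi_n,\qquad
\partial_tq_n+\partial_r(A_n\partial_rq_n+m_nq_n-\phi_n)=0 .
\]
Caccioppoli's inequality for the first equation bounds $q_n$ in $L^2_{\rm loc}$. Both equations are uniformly parabolic in reversed time, with bounded measurable coefficients and locally bounded data. For such equations the De Giorgi--Nash--Moser theorem bounds interior H\"older norms by local $L^2$ norms and the data \cite[Chapter III]{LSU}. Hence $v_n$ and $q_n$ converge locally uniformly along a subsequence.

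The argument for \eqref{cont} gives
\[
Y(|b_n(t)-b_{n'}(t)|)\le\sup_{r\ge b_0}|\log v_n(t,r)-\log v_{n'}(t,r)| ,
\]
so $b_n$ converges too, and \eqref{steep} passes to the limit. The coefficients of \eqref{lin} are locally H\"older continuous, uniformly in $n$. Interior Schauder estimates give the last claim. \qed

\medskip\noindent{\bf Proof of Lemma \ref{complete}.}
Since $U\ge l$ before ruin, $\E|e^{-c\tau}-e^{-c\tau'}|\le(c/l)\,d(\pi,\pi')$. By \eqref{J}, $|J(\pi)-J(\pi')|\le Cd(\pi,\pi')$. This proves continuity.

Let $\pi^n$ be a Cauchy sequence. Along a subsequence, $\tau^n$ converges almost surely to a stopping time $\theta$. Also $(U^n,R^n)$ converges to some $(U,\tilde R)$, almost everywhere and in $L^1(e^{-ct}dt\otimes d\PP)$. We may take $U\in[l,1]$ before $\theta$. Along a further subsequence, $X^n_{t\wedge\tau^n}$ converges almost surely, locally uniformly in $t$, to $X_{t\wedge\theta}$, where $X$ is built from $U$.

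The nondecreasing processes $L^n_{t\wedge\tau^n}$ therefore converge for almost every $t$. The right-continuous version $L$ of their limit is adapted and nondecreasing. The process $R_t=X_{t\wedge\theta}-L_t$ is nonnegative, equals $\tilde R$ almost everywhere, and vanishes from time $\theta$ on.

If $R$ first reached zero at a time $\tau<\theta$, we would have $X_t\ge X_\tau$ on $[\tau,\theta)$. This has probability zero by the law of the iterated logarithm, since $X$ has bounded drift and volatility at least $\sigma l$. Thus $(U,L)$ is a strategy with ruin time $\theta$, and it is the limit of $\pi^n$. \qed

\begin{thebibliography}{99}
\bibitem{AL} A. Acker and K. Lancaster, Existence and geometry of a free boundary problem for the heat equation, \emph{Pacific J. Math.} 148 (1991).
\bibitem{An} S. Angenent, The zero set of a solution of a parabolic equation, \emph{J. Reine Angew. Math.} 390 (1988).
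\bibitem{B} R. F. Bass, \emph{Diffusions and Elliptic Operators}, Springer, 1998.
\bibitem{BM} E. Bayraktar and C. W. Miller, Distribution-constrained optimal stopping, \emph{Math. Finance} 29 (2019).
\bibitem{DE} T. De Angelis and E. Ekstr\"om, The dividend problem with a finite horizon, \emph{Ann. Appl. Probab.} 27 (2017).
\bibitem{DLZ} Y. Du, B. Lou and M. Zhou, Nonlinear diffusion problems with free boundaries: convergence, transition speed and zero number arguments, arXiv:1501.06258.
\bibitem{F} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. USA} 39 (1953).
\bibitem{G} P. Grandits, An optimal consumption problem in finite time with a constraint on the ruin probability, \emph{Finance Stoch.} 19 (2015).
\bibitem{GXZ} C. Guan, Z. Q. Xu and R. Zhou, Dynamic optimal reinsurance and dividend-payout in a finite time horizon, arXiv:2008.00391.
\bibitem{GLZ} X. Guo, J. Liu and X. Y. Zhou, A constrained non-linear regular-singular stochastic control problem, with applications, \emph{Stochastic Process. Appl.} 109 (2004).
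\bibitem{HHL} L. He, P. Hou and Z. Liang, Optimal control of the insurance company with proportional reinsurance policy under solvency constraints, \emph{Insurance Math. Econom.} 43 (2008).
\bibitem{HJM} C. Hern\'andez, M. Junca and H. Moreno-Franco, A time of ruin constrained optimal dividend problem for spectrally one-sided L\'evy processes, arXiv:1608.02550.
\bibitem{H} C. Hipp, Company value with ruin constraint in Lundberg models, \emph{Risks} 6 (2018).
\bibitem{KPP} A. N. Kolmogorov, I. G. Petrovskii and N. S. Piskunov, \'Etude de l'\'equation de la diffusion avec croissance de la quantit\'e de mati\`ere et son application \`a un probl\`eme biologique, \emph{Bull. Univ. \'Etat Moscou S\'er. A} 1 (1937).
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
\bibitem{LY} Z. Liang and J. Yao, Optimization of dividend and reinsurance strategies under ruin probability constraint, arXiv:1005.1361 (2010).
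\bibitem{L} J.-L. Lions, \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires}, Dunod, 1969.
\bibitem{P} J. Paulsen, Optimal dividend payouts for diffusions with solvency constraints, \emph{Finance Stoch.} 7 (2003).
\bibitem{PS} V. C. Pestien and W. D. Sudderth, Continuous-time red and black: how to control a diffusion to a goal, \emph{Math. Oper. Res.} 10 (1985).
\bibitem{XXZ} R. Xu, Z. Q. Xu and X. Zhang, Optimal dividends and proactive capital injection over a finite horizon, arXiv:2610.29085 (2026).
\end{thebibliography}
\end{document}
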